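# A THRESHOLD INSIDE THE ZIPF ENVELOPE: IDENTITY TESTING AGAINST ZIPFIAN ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Testing the harmonic null $q_i\propto 1/i$ on $k$ symbols at a fixed total-variation radius $\varepsilon$ takes $\Theta(k^{(1-\varepsilon)/2}\log k)$ samples. We ask what happens when the alternative also obeys Zipf's law, so that its sorted probabilities lie within a factor $1\pm\eta$ of the null and its ranking is unknown. For every fixed $\varepsilon\in(0,1)$, we determine the sample complexity up to constant factors, uniformly over $0\le\eta\le1/4$. There is a sharp threshold. With $H_k$ the harmonic number and $\eta=\lambda/H_k$,

$$
N^*\asymp\begin{cases}\log^2k,&\lambda<\lambda_c,\\ \log^4k/(\log\log k)^2,&\lambda=\lambda_c,\\ k^{(1-\sigma)/2}\log^2k,&\lambda>\lambda_c.\end{cases}
$$

The threshold $\lambda_c$ and the exponent $\sigma\in(\varepsilon,1)$ are determined by an integral of the optimal Pinsker curve, which gives the largest total variation compatible with a given relative entropy. The upper bound comes from a localized Pinsker inequality and uses one linear statistic and one collision statistic. The lower bound multiplies the null by extremizers of that inequality, whose relative entropy rises and falls like a tent along the logarithm of the rank.

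## 1 INTRODUCTION

In identity testing, a sample from an unknown distribution $p$ on $[k]$ is compared with a known null $q$, and one must decide whether $p=q$ or $d_{\rm TV}(p,q)>\varepsilon$. The instance-optimal theory of Valiant & Valiant (2017) describes how the cost depends on $q$. Its most delicate example has been the harmonic law

$$q_i=\frac1{Li},\qquad L=H_k=\sum_{j=1}^k\frac1j.\tag{1}$$

Dewasurendra (2026) showed that this null costs $\Theta(k^{(1-\varepsilon)/2}\log k)$ samples for fixed $\varepsilon\le1/3$. His theorem covers every null in a multiplicative envelope around (1).

That envelope constrains only the null. Yet Zipf's law is usually proposed for a whole family of sources. Two texts are both expected to follow it, and they differ in which word holds which rank. The hard alternatives of Dewasurendra (2026) give most symbols probability zero, so they lie outside every envelope. How hard is the problem if the alternative must be Zipfian too?

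One extreme is known. If $p$ is an exact relabeling of $q$, then $O(\log^2k)$ samples suffice (Canonne & Wimmer, 2021). This leaves an exponential gap between an exact Zipf promise and no promise. We determine the complexity for every envelope width across this gap.

**Contributions.**

1. We give one constant-factor formula for all widths $\eta\le1/4$. It has a polylogarithmic phase, a polynomial phase with a continuously varying exponent, and a separate rate at the threshold.
2. We quantify the value of the promise. It saves an unbounded factor exactly when $\eta\to0$, and a power of $k$ exactly when $\eta=O(1/\log k)$.
3. We prove a localized Pinsker inequality for re-ranked Zipf laws. It has additive error $O(1/\log k)$ in the radius, which is the precision that a constant-factor sample bound requires.
4. We construct a matching prior that preserves the coordinate means before normalization and keeps every order statistic inside the envelope.

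## 2 RELATED WORK

**Instance-optimal testing.** The bounds of Valiant & Valiant (2017) and Blais et al. (2017) lose a constant inside the radius, and Canonne (2024) asked whether this can be avoided. Dewasurendra (2026) settled the Zipfian case. Several later manuscripts treat every null. Zhang (2026) surveys them and extends the characterization to all confidence levels. These results allow arbitrary alternatives. Our collision statistic joins the weights of Valiant and Valiant to Dewasurendra's unweighted tail.

**Promises on the alternative.** Canonne & Wimmer (2021) introduced testing under an exact permutation promise. They proved an $O(\log^2k/\varepsilon^4)$ upper bound for every null and an $\Omega(\log^2k/\varepsilon^2)$ lower bound for a specially built null. A perturbation argument extends their upper bound to $\eta\le c_\varepsilon/\log k$ for a small $c_\varepsilon$. We know of no earlier result on the threshold or on the rates beyond it. The link between entropy differences, relative entropy and a linear statistic is also used in entropy testing (Canonne & Yang, 2024).

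**Lower-bound methods.** Mean-preserving random perturbations go back to Paninski (2008). Grading the perturbation by rank is Dewasurendra's idea, and exchanging mass along a chain of scales is that of Canonne and Wimmer. Combining a hidden perturbation with a small shift of the means is standard in the recent literature (see Zhang, 2026).

**The optimal Pinsker inequality.** Vajda (1970) asked for the exact trade-off between total variation and relative entropy, and Fedotov et al. (2003) parametrized it. Our pairing of two-point multipliers with a convex dual function resembles the martingale transport solution of Hobson & Neuberger (2012).

Table 1: Sample complexity for the harmonic null at fixed $\varepsilon$.

| Result | Alternatives | Samples |
|---|---|---|
| Dewasurendra; Zhang | unrestricted | $\Theta(Lk^{(1-\varepsilon)/2})$ |
| Canonne–Wimmer | $\eta=0$ | $O(L^2)$ |
| Corollary 1 | $\eta=\lambda/L$, $\lambda<\lambda_c$ | $\Theta(L^2)$ |
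| Corollary 1 | $\eta=\lambda_c/L$ | $\Theta(L^4/\log^2L)$ |
| Corollary 1 | $\eta=\lambda/L$, $\lambda>\lambda_c$ | $\Theta(L^2k^{(1-\sigma)/2})$ |
| Corollary 2 | $\eta\ge2\log L/(\varepsilon L)$ | $\Theta(\eta^{-1}e^{-c_*/\eta}Lk^{(1-\varepsilon)/2})$ |

## 3 SETUP AND MAIN RESULT

Throughout, $q$ is the null (1) and logarithms are natural. Write $p_{(1)}\ge\dots\ge p_{(k)}$ for the sorted probabilities of a distribution $p$ on $[k]$, and let

$$\mathcal Z_\eta=\{p:\ |p_{(j)}-q_j|\le\eta q_j\text{ for all }j\}.$$

Let $N^*=N^*(k,\varepsilon,\eta)$ be the smallest sample size at which some test has error at most $1/3$ under $q$ and under every $p\in\mathcal Z_\eta$ with $d_{\rm TV}(p,q)>\varepsilon$.

For $t>0$, define

$$a=\log\frac t{1-e^{-t}},\qquad b=t-a,\qquad \pi=\frac1t-\frac1{e^t-1}.$$

Let $W_t$ equal $e^a$ with probability $\pi$ and $e^{-b}$ otherwise, and let $W_0=1$. Then $\mathbb EW_t=1$. Define $v$, $\tau$ and $T$ by

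$$v(t)=\mathbb E[W_t\log W_t],\qquad \tau(t)=\mathbb E(1-W_t)_+,\qquad T(v(t))=\tau(t).$$

The function $T$ is an increasing concave bijection from $[0,\infty)$ to $[0,1)$ (Appendix A). By Fedotov et al. (2003), $T(v)$ is the largest total variation between two distributions with relative entropy $v$. Our proofs use only the explicit formulas. Put

$$\Psi_\eta(x)=\int_0^xT\big(\eta\min\{u,x-u\}\big)\,du.$$

For $\eta>0$, define $w$, the effective rank $m$, and $\ell$ by

$$\Psi_\eta(w)=\varepsilon L,\qquad m=ke^{-w},\qquad \ell=1+\log_+(L^4/m).\tag{2}$$

The number $m$ may be smaller than one.

**Theorem 1 (Testing against Zipfian alternatives).** *For every $\varepsilon\in(0,1)$ there is $k_\varepsilon$ such that, for all $k\ge k_\varepsilon$ and $0<\eta\le1/4$,*

$$N^*(k,\varepsilon,\eta)=\Theta_\varepsilon\left(L^2+\frac{L^4}{\ell^2}+\frac{L\sqrt m}{\eta}\right).\tag{3}$$

*The constants do not depend on $k$ or $\eta$. For $\eta=0$, the order is $L^2$.*

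Let $\lambda_c=\lambda_c(\varepsilon)$ solve $\Psi_{\lambda_c}(1)=\varepsilon$. For $\lambda>0$, let $\sigma=\sigma(\varepsilon,\lambda)$ solve $\Psi_\lambda(\sigma)=\varepsilon$.

**Corollary 1 (The threshold).** *For fixed $\varepsilon\in(0,1)$ and $\lambda\ge0$,*

$$
N^*(k,\varepsilon,\lambda/H_k)\asymp\begin{cases}\log^2k,&\lambda<\lambda_c,\\ \log^4k/(\log\log k)^2,&\lambda=\lambda_c,\\ k^{(1-\sigma)/2}\log^2k,&\lambda>\lambda_c.\end{cases}
$$

As $\lambda$ grows from $\lambda_c$ to infinity, $\sigma$ decreases continuously from $1$ to $\varepsilon$. Numerically $\lambda_c(1/3)\approx1.04$, and $\lambda_c\sim9\varepsilon^2$ as $\varepsilon\to0$.

**Corollary 2 (Wide envelopes).** *Let $c_*=\int_0^\infty(1-T(v))\,dv\approx0.90$. Uniformly for $2\log L/(\varepsilon L)\le\eta\le1/4$,*

$$N^*=\Theta_\varepsilon\big(\eta^{-1}e^{-c_*/\eta}\,Lk^{(1-\varepsilon)/2}\big).$$

Thus an envelope of any fixed positive width is as hard, up to a constant, as no promise at all.

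## 4 THE LOCALIZED-PINSKER UPPER BOUND

Constants are universal except in Appendix E. Fix an integer cutoff $1\le r<k$, and put

$$\Delta=p-q,\qquad \omega_i=q_r\max\{1,(r/i)^{2/3}\},\qquad A=\sum_i\frac{\Delta_i^2}{\omega_i}.$$

The main lemma says that any distance beyond $(\Psi_\eta(\log(k/r))+C)/L$ must show up in $A$ or in one linear functional.

**Lemma 1 (Localized Pinsker inequality).** *Let $0<\eta\le1/4$. There are numbers $\psi_i\in[-2/\eta,2/\eta]$ such that every $p\in\mathcal Z_\eta$ satisfies*

$$L\,d_{\rm TV}(p,q)\le\Psi_\eta\Big(\log\frac kr\Big)+C+L\sum_i\psi_i\Delta_i+\frac{3LA}\eta.\tag{4}$$

Appendix B gives the proof and the weights. The tester runs two tests on separate batches and rejects if either one does.

**Collision test.** From the counts $N_i$ of a Poisson sample with mean $n$, compute

$$Z=\sum_i\frac{(N_i-nq_i)^2-N_i}{\omega_i}.$$

Reject if $Z>n^2\eta/(2L)$. Appendix C shows that $O(L\sqrt r/\eta)$ samples separate $p=q$ from $A\ge\eta/L$ with error at most $1/10$.

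**Linear test.** Fix $h>0$. Reject if the sample mean of $\psi$ exceeds $\sum_i\psi_iq_i+h/(2L)$. By Chebyshev's inequality, $O(1+L^2/(\eta h)^2)$ samples separate $p=q$ from $\sum_i\psi_i\Delta_i\ge h/L$ with error at most $1/10$.

Together with (4), this proves the following.

**Proposition 1.** *Let $0<\eta\le1/4$ and $h>0$. Then $O(L\sqrt r/\eta+L^2/(\eta h)^2)$ samples suffice to test $q$ against all $p\in\mathcal Z_\eta$ with*

$$L\,d_{\rm TV}(p,q)\ge\Psi_\eta(\log(k/r))+C_1+h.$$

## 5 THE TENT-PRIOR LOWER BOUND

**Proposition 2.** *There are constants $\eta_0,c,C_2>0$ with the following property. Let $0<\eta\le\eta_0$ and $\max\{\eta^{-4},L\eta^{-2}\}\le r<k$. Then there is a prior on*

$$\{p\in\mathcal Z_\eta:\ L\,d_{\rm TV}(p,q)\ge\Psi_\eta(\log(k/r))-C_2\}$$

*such that $d_{\rm TV}(\mathbb E\,p^{\otimes n},q^{\otimes n})\le1/5$ whenever $n\le cL\sqrt r/\eta$.*

The prior multiplies each $q_i$ by an independent copy of $W_{t(\log i)}$. A multiplier $W$ gives symbol $i$ the probability that belongs to rank $i/W$. The difficulty is to control the net number of symbols that cross each rank.

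**Lemma 2 (Rank flux).** *There are constants $K\ge8$ and $C$ with the following property. Let $0<\zeta\le1$, and let $t:\mathbb R\to[0,\infty)$ be Lipschitz with compact support. Suppose that, almost everywhere,*

$$|t'|\left(\frac{v'(t)}\zeta+\frac K{1+t}\right)\le1.\tag{5}$$

*Then $\widetilde J(x)=\int_0^\infty\mathbb P(\xi/W_{t(\log\xi)}\le x)\,d\xi$ satisfies $|\widetilde J(x)/x-1|\le\zeta+C\zeta^2$ for all $x>0$.*

We apply the lemma with $\zeta=\eta-K_1\eta^2$, for a large constant $K_1$, and with the tent

$$d(s)=\big(\min\{s-\log r,\ \log k-s\}\big)_+.$$

Let $t(s)$ be the smaller of $L$ and the solution $t$ of

$$v(t)/\zeta+K\log(1+t)=d(s).\tag{6}$$

This profile satisfies (5). Appendix D proves Lemma 2 and turns the profile into a prior on $\mathcal Z_\eta$.

The polylogarithmic rates need one more observation: $n$ samples cannot resolve the envelope width to better than order $n^{-1/2}$.

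**Lemma 3 (Shrinking the envelope).** *Let $0\le\eta<\eta'\le1/4$. For each $p\in\mathcal Z_{\eta'}$ there is $\bar p\in\mathcal Z_\eta$ such that $d_{\rm TV}(p^{\otimes n},\bar p^{\otimes n})\le(\eta'-\eta)\sqrt n$ for all $n\ge1$.*

*Proof.* Let $\tilde q$ be the relabeling of $q$ that is ranked like $p$, and set $\bar p=\tilde q+(\eta/\eta')(p-\tilde q)$. This convex combination has the same ranking, so it lies in $\mathcal Z_\eta$. We have $|\bar p_i-p_i|\le(\eta'-\eta)\tilde q_i$ and $p_i\ge\frac34\tilde q_i$. Hence ${\rm KL}(\bar p\|p)\le\chi^2(\bar p,p)\le\frac43(\eta'-\eta)^2$. Apply Pinsker's inequality to the product laws. $\square$

Appendix E chooses $r$, $h$ and $\eta'$, and so completes the proof of Theorem 1.

## 6 WHY THE PINSKER CURVE APPEARS

This section is informal and is not used in the proofs. For a bounded multiplier $W>0$ with mean one, and any $x>0$,

$$\int_0^\infty\Big[\mathbb E\Big(\frac W\xi-\frac1x\Big)_+-\Big(\frac1\xi-\frac1x\Big)_+\Big]d\xi=\mathbb E[W\log W].$$

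The left side is the extra mass above the level of rank $x$, in units of $1/L$. It depends only on the sorted probabilities. The right side is the local relative entropy, which depends on the labels. For a Zipf law the two agree.

The envelope lets the extra mass change at rate at most $\eta$ per unit of $\log x$. It must vanish near rank $k$, where the alphabet ends, and near rank $r$, where collisions become visible. The local relative entropy therefore lies below the tent $\eta d(s)$, and the local total variation lies below $T(\eta d(s))$. Integration over $s$ gives $\Psi_\eta$.

The threshold is the width at which the tent needs the whole alphabet to reach distance $\varepsilon$. At that width, avoiding collisions costs the adversary distance of order $(\log L)/L$, while Lemma 3 returns distance of order $L/\sqrt n$. These balance at $n\asymp L^4/\log^2L$.

## 7 LIMITATIONS AND CONCLUSION

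The constants in Theorem 1 depend on $\varepsilon$, so vanishing radii are not covered. The null is exactly harmonic, and the error probability is constant. Other power laws and the leading constants remain open.

For the harmonic null, the cost of testing depends sharply on how accurately the alternative follows Zipf's law. Constant relative accuracy saves only a constant factor. Accuracy $\lambda/\log k$ changes the exponent, and at $\lambda_c$ the polynomial cost disappears.

## A MULTIPLIER AND HARMONIC-SUM ESTIMATES

Put $\rho=\pi e^a$ and $\phi=e^a-1-a$. The definitions give $0<a,b<t$ and

$$e^a-e^{-b}=t,\qquad \pi t=1-e^{-b},\qquad a'=\pi,\qquad b'=1-\pi.$$

It follows that

$$\phi=e^{-b}-1+b,\qquad \tau=\rho-\pi=\phi',\qquad v=\rho t-b=t\tau-\phi,\qquad v'=t\tau'.$$

Moreover,

$$-\pi'=\frac1{t^2}-\frac1{4\sinh^2(t/2)}>0,\qquad \rho'=\frac{(t/2)\coth(t/2)-1}{2\sinh^2(t/2)}>0.$$

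Hence $\tau$ and $v$ increase, $T'(v(t))=1/t$, and $T$ is concave.

The functions of $t$ above are analytic at $0$, with $\pi(0)=\rho(0)=1/2$, $\pi'(0)=-1/12$ and $\rho'(0)=1/6$. As $t\to\infty$, the functions $\pi-1/t$, $\rho-1$ and $a-\log t$ are $O(te^{-t})$, as are their first two derivatives. In particular $v=\log t+o(1)$. Therefore, for a constant $C_0\ge1$,

$$1-\tau\asymp\frac1{1+t},\qquad v'\asymp\frac t{(1+t)^2},\qquad t^2\le Cv\,(1+t)^2,\qquad a\le v+C_0.\tag{7}$$

Also, $a$, $b$, $\log\pi$ and $\log(1-\pi)$ are Lipschitz in $t$. We have $T(v)\sim\sqrt{v/2}$ at zero and $1-T(v)=O(e^{-v})$. The tangent intercept

$$\alpha(v)=T(v)-vT'(v),\qquad\text{for which}\quad\alpha(v(t))=\phi(t)/t,$$

increases from $0$ to $1$, and $I=\int_0^\infty(1-\alpha)$ is finite.

Let $G$ have bounded variation. Since $0\le H_{\lfloor x\rfloor}-\log x\le1$ for $x\ge1$, summation by parts gives

$$\sum_{i\le k}\frac{G(\log i)}i=\int_0^{\log k}G+O(\sup|G|+\operatorname{var}G).\tag{8}$$

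The indices with $|\log i-s|\le z$ have $\sum1/i\le1+2z$. Hence

$$\sum_i\frac1i\sup_{|s-\log i|\le z}|G(s)-G(\log i)|\le(1+2z)\operatorname{var}G.\tag{9}$$

## B THE LOCALIZED PINSKER INEQUALITY

*Proof of Lemma 1.* Write $s_0=\log r$, $s_1=\log k$ and $V(s)=\eta d(s)$, where $d$ is the tent of Section 5. Let $\theta=T'(V)$ on $(s_0,s_1)$ and $\theta=0$ elsewhere. Put

$$g(s)=\int_s^{(s_0+s_1)/2}\theta .$$

Then $|g|\le g(s_0)=\eta^{-1}T(\eta(s_1-s_0)/2)\le1/\eta$. Define convex functions $f_1,f_2$ on $[0,\infty)$ by

$$f_1'(y)=g(-\log(Ly)),\qquad f_2'(y)=g(s_0)\min\{1,(y/q_r-1)_+\},$$

and let $f=f_1-f_2$. Then $|f'|\le1/\eta$, and $f'$ vanishes on $[2q_r,\infty)$. Write $\mathsf B_f(y,x)=f(y)-f(x)-f'(x)(y-x)$.

**Step 1: the envelope.** The function $G(s)=|f'(e^{-s}/L)|$ has variation at most $3/\eta$ and vanishes for $s\le s_0-\log2$. We sort $p$, then apply the mean value theorem, (8), (9) and Fubini's theorem:

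$$
\begin{aligned}
L\sum_i\big(f(p_i)-f(q_i)\big)&=L\sum_j\big(f(p_{(j)})-f(q_j)\big)\le\eta\sum_j\frac1j\sup_{|s-\log j|\le1}G(s)\\
&\le\eta\int_{s_0}^{s_1}|g|+C=\int_{s_0}^{s_1}VT'(V)\,ds+C.
\end{aligned}\tag{10}
$$

**Step 2: one tail coordinate.** For each $i>r$ we find $\alpha_i$ and $\beta_i\in[0,1]$ such that

$$(q_i-y)_++\beta_i(y-q_i)-\mathsf B_{f_1}(y,q_i)\le\alpha_iq_i\qquad\text{for all }y\ge0.\tag{11}$$

Let $s=\log i$. If $d(s)\le4C_0$, take $\alpha_i=1$ and $\beta_i=0$. These indices have $\sum1/i=O(1)$.

Otherwise, put $D=2(V(s)+C_0)$, so that $2\le D<d(s)$. Choose $t$ with

$$v(t)=V(s)+\eta D=(1+2\eta)V(s)+2C_0\eta,$$

and take $\beta_i=a/t$. By (7), $a\le D$. Since $T$ is concave, $\theta\ge1/t$ on $[s-D,s+D]$.

For $y\ge q_i$, write the left side of (11) as the integral of its derivative in $y$. After division by $q_i$, it is at most

$$\int_0^\infty e^u\Big(\frac at-\int_0^u\theta(s-z)\,dz\Big)_+du\le\int_0^ae^u\,\frac{a-u}t\,du=\frac\phi t.$$

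For $y<q_i$, the corresponding bound is

$$\int_0^\infty e^{-u}\Big(\frac bt-\int_0^u\theta(s+z)\,dz\Big)_+du\le\frac\phi t+\int_0^be^{-z}\Big(\frac1t-\theta(s+z)\Big)_+dz.$$

Here we bounded the bracket by $(b-u)_+/t+\int_0^{\min\{u,b\}}(1/t-\theta(s+z))_+dz$.

The last integrand vanishes unless $D<z<b$, and in that case $t>1$. It is therefore at most $e^{-z}|\bar\theta(s)-\bar\theta(s+z)|$, where $\bar\theta=\min\{\theta,1\}$. So (11) holds with

$$\alpha_i=\alpha\big((1+2\eta)V(s)+2C_0\eta\big)+\int_0^\infty e^{-z}|\bar\theta(s)-\bar\theta(s+z)|\,dz.$$

Since $\operatorname{var}\bar\theta\le4$, the second term contributes $O(1)$ to $\sum\alpha_i/i$, by (9). The first term is bounded and unimodal in $s$, so (8) applies to it. Its integral over $(s_0,s_1)$ exceeds that of $\alpha(V)$ by at most

$$\frac2\eta\int_0^\infty\big[\alpha((1+2\eta)v+2C_0\eta)-\alpha(v)\big]dv\le\frac2\eta\Big(I-\frac{I-2C_0\eta}{1+2\eta}\Big)\le4(I+C_0).$$

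We conclude that

$$L\sum_{i>r}\alpha_iq_i\le\int_{s_0}^{s_1}\alpha(V)\,ds+C.\tag{12}$$

**Step 3: the head.** Since $\sum_{i\le r}\omega_i\le3/L$, the Cauchy–Schwarz inequality gives

$$L\sum_{i\le r}|\Delta_i|\le\sqrt{3LA}\le1+LA.\tag{13}$$

We also claim that, for all $i$,

$$\mathsf B_{f_2}(p_i,q_i)\le\frac{2\Delta_i^2}{\eta\omega_i}.\tag{14}$$

Note that $\omega_i\le\max\{q_i,q_r\}$. If $q_i\le4q_r$, the claim follows from $f_2''\le1/(\eta q_r)$. If $q_i>4q_r$, the left side vanishes unless $p_i<2q_r$. In that case $|\Delta_i|\ge q_i/2$, and the left side is at most $|\Delta_i|/\eta\le2\Delta_i^2/(\eta q_i)$.

**Step 4: summation.** Set $\beta_i=0$ for $i\le r$, and let $\psi_i=-f'(q_i)-\beta_i$. Sum (11) at $y=p_i$, and add the nonnegative terms $\mathsf B_{f_1}(p_i,q_i)$ for $i\le r$. Since $\mathsf B_{f_1}=\mathsf B_f+\mathsf B_{f_2}$,

$$d_{\rm TV}(p,q)\le\sum_{i\le r}|\Delta_i|+\sum_{i>r}\alpha_iq_i+\sum_i\big(f(p_i)-f(q_i)\big)+\sum_i\psi_i\Delta_i+\sum_i\mathsf B_{f_2}(p_i,q_i).$$

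Insert (10) and (12)–(14), and use $\alpha(V)+VT'(V)=T(V)$. This gives (4). $\square$

## C DETAILS OF THE COLLISION TEST

For $N\sim{\rm Poi}(\nu)$, the variable $(N-x)^2-N$ has mean $(\nu-x)^2$ and variance $2\nu^2+4\nu(\nu-x)^2$. Hence $\mathbb EZ=n^2A$ and

$$\operatorname{Var}Z=2n^2\sum_i\frac{p_i^2}{\omega_i^2}+4n^3\sum_i\frac{p_i\Delta_i^2}{\omega_i^2}.$$

The weights satisfy $\omega_i\ge q_r$, $q_i/\omega_i\le r^{1/3}$ and $\sum_iq_i^2/\omega_i^2\le4r$. With $p_i\le q_i+|\Delta_i|$, we get

$$\operatorname{Var}Z\le4n^2\Big(4r+\frac A{q_r}\Big)+4n^3\Big(r^{1/3}A+\frac{A^{3/2}}{\sqrt{q_r}}\Big).$$

Take $n=BL\sqrt r/\eta$ with $B\ge1$. If $A\ge\eta/L$, then $nA\ge B\sqrt r$ and $n^2Aq_r\ge B^2$. Thus $\operatorname{Var}Z=O(1/B)(\mathbb EZ)^2$, and the threshold is at most $\mathbb EZ/2$. Under the null, the variance is at most $8n^2r$ and the threshold equals $Bn\sqrt r/2$.

For large $B$, Chebyshev's inequality bounds both errors by $1/20$. A fixed sample of size $\lceil20n\rceil$ supplies the Poisson sample except with probability $1/20$.

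## D DETAILS OF THE TENT-PRIOR LOWER BOUND

### D.1 THE RANK-FLUX LEMMA

*Proof of Lemma 2.* Define

$$M(t,u)=\mathbb E(W_t-e^u)_+-(1-e^u)_+.$$

This function is locally Lipschitz and vanishes outside $\mathcal R=\{-b(t)<u<a(t)\}$. On $\mathcal R$, its first term is $\rho-\pi e^u$. With $\gamma=\rho'/\tau'\in(0,1)$, we obtain

$$\partial_tM=v'(t)\,\mu(t,u),\qquad \mu=\frac{\gamma+(1-\gamma)e^u}t\,\mathbf 1_{\mathcal R}.$$

For $t>0$, $\mu(t,\cdot)$ is a probability density. Let $F(t,\cdot)$ be its distribution function, and set $F(0,u)=\mathbf 1_{u>0}$. On $\mathcal R$ we have $F=\gamma F_1+(1-\gamma)F_2$, where $F_1=(u+b)/t$ and $F_2=(e^u-e^{-b})/t$ both lie in $[0,1]$. Hence

$$\partial_tF=\gamma'(F_1-F_2)+\frac{b'\,(\gamma+(1-\gamma)e^{-b})-F}t\qquad\text{on }\mathcal R.$$

For $t\le1$, this is $O(1/t)=O(\mu)$. For $t\ge1$, the inequality $F\le\gamma+\mu$ and Appendix A give

$$|\partial_tF|\le\mu/t+|\gamma'|+2\gamma+e^{-b}\le\mu/t+Ce^{-t/2}.$$

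On $\mathcal R$ we have $|u|\le t$, and $v'\asymp1/t$ for $t\ge1$. So there is a constant $K\ge8$ for which

$$|\partial_tF|\le\frac K{1+t}\,\mu+Ce^{-|u|/3}v'(t).\tag{15}$$

Now let $x=e^s$, and evaluate all functions along the path $u\mapsto(t(s+u),u)$. A measurable function has at most countably many level sets of positive measure. Thus, for all but countably many $s$, the path meets $\partial\mathcal R$ in a null set of $u$, and the chain rule holds almost everywhere. It suffices to treat these $s$, because $\widetilde J$ is monotone.

Substitute $\xi=e^{s+u}$. Since $M$ vanishes at both ends of the path,

$$\frac{\widetilde J(x)}x-1=-\int\partial_uM\,du=\int\partial_tM\;t'\,du=\int\mu\,v'(t)\,t'\,du.$$

By (5),

$$\Big|\frac{\widetilde J(x)}x-1\Big|\le\zeta\int\mu\Big(1-\frac{K|t'|}{1+t}\Big)du.\tag{16}$$

The function $F$ is locally Lipschitz away from $(0,0)$, and it goes from $0$ to $1$ along the path. If $t(s)>0$, this gives $\int(\mu+\partial_tF\,t')\,du=1$. If $t(s)=0$, then (5) gives $t(s+u)<|u|$ for small $u\ne0$. In that case $F$ jumps from $0$ to $1$ at $u=0$, and the same integral is $0$.

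In either case, (15) and $v'(t)|t'|\le\zeta$ bound the integral in (16) by $1+6C\zeta$. $\square$

### D.2 THE ALTERNATIVES ARE ZIPFIAN AND FAR

We now prove Proposition 2. Take $\eta_0$ small enough that $\zeta\ge\eta/2$. Until $K_1$ is chosen, no constant depends on it.

Let $t_i=t(\log i)$ be given by (6), and write $a_i,b_i,\pi_i$ for the corresponding parameters. Let $X_i$ be independent with the law of $W_{t_i}$. For $i>r$, equations (6) and (7) give

$$e^{a_i}\le1+t_i\le(i/r)^{1/8},\qquad t_i^2\le C\eta\log(i/r)\,(i/r)^{1/4}\le C\eta\,(i/r)^{1/3}.$$

Since $t_i=0$ for $i\le r$,

$$\max_iq_it_i^2\le\frac{C\eta}{Lr},\qquad\sum_iq_i^2t_i^2\le\frac{C\eta}{L^2r},\qquad\sum_iq_i^2t_i^4\le\frac{C\eta^2}{L^2r}.\tag{17}$$

**Clipping.** Set $\hat p_i=q_iX_i$ unless its lower value $q_ie^{-b_i}$ is below $q_k$. In that case, raise the lower value to $q_k$ and reduce the upper value so that the mean remains $q_i$. Always $\mathbb E\hat p_i=q_i$ and $|\hat p_i/q_i-1|\le t_i$.

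A clipped coordinate has

$$t_i>b_i>\log(k/i)\ge v(t_i)/\eta+8\log(1+t_i).$$

This forces $t_i>1$, so $q_k/q_i\le e^{-v(1)/\eta}\le\eta^2$ when $\eta_0$ is small. The upper value falls by at most $q_k/\pi_i$. As $\rho\ge1/2$, this is at most a fraction $2\eta^2$ of that value. Therefore, for every $i$,

$$1-2\eta^2\le\frac{\hat p_i}{\max\{q_iX_i,q_k\}}\le1.\tag{18}$$

**Expected ranks.** Let $J(x)=\#\{i\le k:i/X_i\le x\}$. The profile $t(\cdot)$ is $L$-Lipschitz. Thus, for $i>r$ and $\xi\in(i-1,i]$, the two values of $i/X_i$ and their probabilities agree with those of $\xi/W_{t(\log\xi)}$ up to factors $e^{\pm\delta}$, where $\delta=O(L/r)=O(\eta^2)$. The ranges $\xi\le r$ and $\xi>k$ are unperturbed. Hence, for $r\le x\le k$,

$$e^{-\delta}\widetilde J(e^{-\delta}x)\le\mathbb EJ(x)\le e^{\delta}\widetilde J(e^{\delta}x).$$

Lemma 2 gives $|\mathbb EJ(x)/x-1|\le\zeta+C\eta^2$ on this range. In particular, $\mathbb EJ(x)\le2x$ for all $x\ge r$.

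**Fluctuations.** Let $Y_i\sim{\rm Bernoulli}(\pi_i)$ indicate the upper value of $X_i$. Then

$$J(x)=\sum_{i:\,ie^{-a_i}\le x}Y_i+\sum_{i:\,ie^{b_i}\le x}(1-Y_i).$$

As $x$ grows, each sum adds independent Bernoulli variables in a deterministic order, and its variance is at most $2x$. By Kolmogorov's maximal inequality,

$$\mathbb P\Big(\sup_{x\le2^{j+1}r}|J(x)-\mathbb EJ(x)|>B2^j\sqrt r\Big)=O(2^{-j}B^{-2}).$$

Sum over $j\ge0$, take $B$ large, and use $r^{-1/2}\le\eta^2$. With probability at least $0.99$,

$$|J(x)/x-1|\le\eta_1:=\zeta+C\eta^2\qquad\text{for all }x\in[r,k].\tag{19}$$

Put $S=\sum_i\hat p_i$ and $U=\sum_i(q_i-\hat p_i)_+$. By (17) and Chebyshev's inequality, each lies within $C\eta^2/L$ of its mean with probability at least $0.99$. Let $\mathcal E$ be the intersection of these two events with (19). The prior is the law of $p=\hat p/S$ given $\mathcal E$.

**The envelope.** Let $x_j$ be the $j$th smallest of the numbers $i/X_i$. Since $i/X_i>r$ for $i>r$, we have $x_j=j$ for $j\le r$. For $j>r$, apply (19) at $x_j$ and at $j/(1-\eta_1)$, whenever these are at most $k$. This gives

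$$\frac j{1+\eta_1}\le\min\{x_j,k\}\le\frac j{1-\eta_1}.$$

By (18) and the bound on $S$, it follows that $|p_{(j)}/q_j-1|\le\zeta+C_3\eta^2$. Choose $K_1=C_3$. Then $p\in\mathcal Z_\eta$.

**The distance.** Clipping removes at most $q_k$ from each term of $U$. By (8),

$$L\,\mathbb EU\ge\sum_i\frac{\tau(t_i)}i-1\ge\int_{\log r}^{\log k}\tau(t(s))\,ds-C.$$

Let $x=\log(k/r)$ and $t_*=\max_st(s)$, so that $v(t_*)\le\eta x/2$. Change variables by (6) on the two sloping parts of the profile, and use (7):

$$
\begin{aligned}
\int_{\log r}^{\log k}\big(1-\tau(t(s))\big)ds&\le2\int_0^{t_*}(1-\tau)\Big(\frac{v'}\zeta+\frac K{1+t}\Big)dt+L(1-\tau(L))\\
&\le\frac2\eta\int_0^{\eta x/2}(1-T)+C=x-\Psi_\eta(x)+C.
\end{aligned}
$$

The second line uses $1/\zeta\le1/\eta+2K_1$ and $c_*<\infty$. Since $d_{\rm TV}(p,q)\ge U-|S-1|$, we obtain $L\,d_{\rm TV}(p,q)\ge\Psi_\eta(x)-C_2$ on $\mathcal E$.

### D.3 THE SECOND MOMENT

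First use the unconditioned $\hat p$, with independent ${\rm Poi}(\nu\hat p_i)$ counts and $\nu=c'L\sqrt r/\eta$. Let $E_i=\hat p_i/q_i-1$, and let $E_i'$ be an independent copy. For small $c'$, (17) gives $|\nu q_iE_iE_i'|\le1$. These variables are centered, so the divergence of the mixture from the null satisfies

$$1+\chi^2=\prod_i\mathbb Ee^{\nu q_iE_iE_i'}\le\exp\Big(\nu^2\sum_iq_i^2t_i^4\Big)\le e^{Cc'^2}.$$

Choose $c'$ so that the total variation is at most $0.05$. Conditioning on $\mathcal E$ adds at most $0.03$.

Now list the observations in random order and keep the first $n\le\nu/4$. Under either hypothesis, the total count is Poisson with mean at least $\nu/2$. Since $\nu\ge c'\eta_0^{-3}$ is large, there are enough observations except with probability $0.01$. Given $\hat p$ and the total count, the observations are independent draws from $p$, or from $q$ under the null. The fixed-sample laws are therefore within $1/5$ of each other. This proves Proposition 2. $\square$

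## E THE CRITICAL REGIME AND COMPLETION OF THEOREM 1

Constants may now depend on $\varepsilon$, and $k$ is large. Let $R$ be the expression in (3), with $R=L^2$ for $\eta=0$. Note that $N^*$ is nondecreasing in $\eta$.

Since $\Psi_\eta'(x)=T(\eta x/2)$, the function $\Psi_\eta$ is convex and $1$-Lipschitz. So $w\ge\varepsilon L$ and $m\le k^{1-\varepsilon}$. Also

$$\Psi_{\lambda/L}(xL)=L\Psi_\lambda(x),\qquad w=\varepsilon L+\frac2\eta\int_0^{\eta w/2}(1-T).\tag{20}$$

Put $\eta_-=\lambda_c/(2L)$. The first identity has three consequences.

* If $\eta\ge2\lambda_c/L$, then $w\le(1-c)L$, so $m\ge k^{c/2}$.
* If $0<\eta\le\eta_-$, then $w\ge(1+c)L$, so $m\le e^{-c'w}$ and $\ell\ge cL$. The inequality $\varepsilon L\le Cw\sqrt{\eta w}$ gives $1/\eta\le Cw^3$. Hence $R\asymp L^2$.
* If $\eta\ge\eta_-$, then $w\le CL$. By convexity and $\Psi_\eta(0)=0$,

$$\Psi_\eta(w-y)\le\varepsilon L-cy\quad(0\le y\le w),\qquad\Psi_\eta(w+y)\ge\varepsilon L+cy\quad(y\ge0).\tag{21}$$

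**Upper bound.** By monotonicity we may assume $\eta\ge\eta_-$. Take $r=\lceil B\max\{m,L^4/\ell^4\}\rceil<k$. By (2),

$$y:=\log(r/m)\ge\log B+\ell/2-C,\qquad \log(k/r)=w-y.$$

For large $B$, (21) gives $\Psi_\eta(\log(k/r))+C_1+h\le\varepsilon L$ with $h=c\ell/2$. Since $1/\eta=O(L)$, Proposition 1 uses $O(R)$ samples.

**Lower bound when $m\ge B_0L^4$.** Here $\eta\ge\eta_-$. Take $r=\lfloor m/B_1\rfloor$, with $B_1$ so large that (21) gives $\Psi_\eta(\log(k/r))>\varepsilon L+C_2$. Choose $B_0$ so that $r\ge\max\{\eta_-^{-4},L\eta_-^{-2}\}$.

If $\eta\le\eta_0$, Proposition 2 gives $N^*=\Omega(L\sqrt m/\eta)$. This is $\Omega(L^4)$, because either $\eta<2\lambda_c/L$ or $m\ge k^{c/2}$. Hence it is $\Omega(R)$.

For $\eta_0\le\eta\le1/4$, (20) gives $w=\varepsilon L+O(1)$. So $R$ changes only by a constant factor on this range, and monotonicity applies.

**Lower bound when $m<B_0L^4$ or $\eta=0$.** Here $\eta<2\lambda_c/L$. Let $\ell_0=\min\{\ell,L\}$, with $\ell_0=L$ if $\eta=0$. Then $R=O(L^4/\ell_0^2)$. This was shown above for $\eta\le\eta_-$, and for $\eta\ge\eta_-$ it follows from $L\sqrt m/\eta=O(L^4e^{-\ell/2})$. Set

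$$r=\lceil(L/\lambda_c)^4\rceil,\qquad x=\log(k/r)=L-O(\log L),\qquad \eta'=\min\Big\{\frac{3\lambda_c}L,\ \eta+\frac{B_2\ell_0}{L^2}\Big\}.$$

We claim that, for large $B_2$,

$$\Psi_{\eta'}(x)>\varepsilon L+C_2+3\lambda_c.\tag{22}$$

If $\eta'=3\lambda_c/L$, the left side is $L\Psi_{3\lambda_c}(1)-O(\log L)$, and $\Psi_{3\lambda_c}(1)>\varepsilon$.

Otherwise, note that $\Psi_\eta(x)\ge\varepsilon L-C\ell_0$. This is trivial if $\ell_0=L$, and follows from $w-x=\log(r/m)\le\ell+C$ if $\ell_0=\ell$. By concavity of $T$,

$$\Psi_{\eta'}(x)-\Psi_\eta(x)\ge T'(3\lambda_c)(\eta'-\eta)\,x^2/4\ge cB_2\ell_0.$$

This proves (22).

Since $x\le L$, (22) forces $\eta'>\lambda_c/L$. So Proposition 2 applies at width $\eta'$ with this $r$. Map its prior into $\mathcal Z_\eta$ by Lemma 3. Each alternative moves by at most $3\lambda_c/L$, and so remains more than $\varepsilon$ away from $q$. The new mixture is within $3/10<1/3$ of $q^{\otimes n}$ whenever

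$$n\le\min\Big\{\frac{cL\sqrt r}{\eta'},\ \frac1{100(\eta'-\eta)^2}\Big\}.$$

Both terms are $\Omega(L^4/\ell_0^2)$. This completes the proof of Theorem 1. $\square$

*Proof of Corollary 1.* The case $\lambda=0$ is part of Theorem 1. For $\lambda>0$, (20) gives $w=\sigma L$, so $m\asymp k^{1-\sigma}$. Below the threshold, $\sigma>1$ and $\ell\asymp L$. At the threshold, $m\asymp1$ and $\ell\asymp\log L$. Above it, $\sigma<1$ and the last term of (3) dominates. $\square$

*Proof of Corollary 2.* In this range $e^{-\eta w/2}\le1/L$. By (20) and $1-T(v)=O(e^{-v})$, we have $w=\varepsilon L+2c_*/\eta+O(1)$. Thus $m\asymp k^{1-\varepsilon}e^{-2c_*/\eta}=k^{1-\varepsilon-o(1)}$, and the last term of (3) dominates. $\square$
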